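# Exact local convexification and self-concordant barriers for sequential semidefinite programming

Claude

*Autonomous unpublished manuscript*

**Abstract.** The subproblems of sequential semidefinite programming are nonconvex quadratic semidefinite programs. Garcés, Gómez Bofill and Jarre proved that their logarithmic barrier satisfies the self-concordance inequalities near the end of the central path, with data-dependent constants, under second order sufficiency with a unique, strictly complementary multiplier. We assume only the Mangasarian-Fromovitz constraint qualification and a strong second order sufficient condition at each multiplier. For iterates near such a stationary pair, the subproblem, restricted to a trust region of fixed size, has the same solution as a convex program in the same variables. We construct a barrier for this program that is self-concordant on its whole domain with the constants $\alpha=1$ and $\beta=m+1$ of the convex case, where $m$ is the order of the matrix constraint. The local solution can be found to accuracy $\varepsilon$ in $O(\sqrt m\log(\Gamma/\varepsilon))$ Newton steps, initialization included, where only $\Gamma$ depends on the remaining data.

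**Key words.** semidefinite programming, strong second order sufficient condition, sequential quadratic programming, exact convex relaxation, self-concordance, complexity.

## 1 Introduction

The sequential semidefinite programming (SSP) method [5] solves one quadratic semidefinite program per iteration. These subproblems are in general nonconvex, and replacing their Hessians by bounded positive semidefinite matrices can destroy superlinear convergence [3]. Garcés, Gómez Bofill and Jarre [6, Theorem 2] showed that the logarithmic barrier of the subproblem nevertheless satisfies the self-concordance inequalities on the final part of the central path. Their theorem needs a unique and strictly complementary multiplier. It gives no information away from the central path, it leaves the computation of a starting point open, and its constants deteriorate with the margin in the second order condition.

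We remove these restrictions. Unless stated otherwise, the results below concern iterates near a stationary pair that satisfies the Mangasarian-Fromovitz constraint qualification and the strong second order condition B2 of Section 3.1. These assumptions are strictly weaker than those of [6].

- Within a trust region of fixed size, the subproblem has an exact convex relaxation (Theorem 1). Its local solution can also be read off from a single linear semidefinite program that involves no unknown constants (Corollary 1).
- Our main result, Theorem 2, provides barriers for the relaxation and for its dual. They are self-concordant on their entire domains with $\alpha=1$ and $\beta=m+1$, the constants known for convex subproblems. The dual barrier is explicit and gives a complexity bound that includes the initial phase (Corollary 2).
- These barriers differ from the one in [6]. For that barrier, we extend [6, Theorem 2] to our assumptions, with data-dependent constants (Theorem 3).
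- Barriers whose Dikin ellipsoids along convergent central paths stay inside the nonconvex feasible set cannot have data-independent constants (Proposition 1). Theorem 1 fails if the second order condition is imposed only on the critical cone (Proposition 2).
- The nonlinear program itself has an exact local convex reformulation with an explicit barrier of parameter $m+3$. This needs the strong second order condition at one multiplier and no constraint qualification (Theorem 4).

Apart from [6], the closest work is the theory of hidden convexity of Rockafellar [13]. Wang, Ding, Zhang and Zhao [16] proved that, for semidefinite constraints, his strong variational sufficiency is equivalent to the strong second order condition of Sun [15] at the given multiplier. That this condition conceals a convex problem is therefore known. The augmented Lagrangian used there is in general not twice differentiable, and the algorithmic conclusions are local convergence rates. Our contribution is a convexification that admits self-concordant barriers with data-independent constants.

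Okuno [12] constructed the central path and proved nonsingularity of the barrier Hessian without uniqueness of the multiplier, but under strict complementarity. The nonconvex uses of self-concordance in [4, 7] concern the complexity of finding approximate stationary points.

Our construction borrows two classical ideas. The first is to strengthen a Lagrangian relaxation by products of constraints, as in Shor's approach [14]; for local stability of exact relaxations see [1]. The second is Debreu's penalty argument [2]. The matrix to which we apply it also arises as the Hessian in the penalty-barrier methods of [8, 11].

## 2 Notation and Preliminaries

We write $\mathbb S^m$ for the real symmetric $m\times m$ matrices, $A\bullet B=\operatorname{trace}(A^TB)$, and $\|\cdot\|_F$ for the associated norm. The symbol $\|\cdot\|$ denotes the Euclidean or the spectral norm, and $A^\dagger$ is the Moore-Penrose inverse. The dual of a cone $K$ is $K^*=\{y\mid\langle y,z\rangle\ge0\ \forall z\in K\}$.

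For a $\mathcal C^3$ function $f$, a point $z$ and a direction $h$, let $l(t)=f(z+th)$. The *self-concordance inequalities* at $z$ are

$$|l'''(0)|\le2\alpha\,l''(0)^{3/2},\qquad l'(0)^2\le\beta\,l''(0)\qquad\text{for all }h.\tag{1}$$

We put $\|h\|_{f,z}=l''(0)^{1/2}$. Let $Q$ be closed and convex with nonempty interior. We call $f$ a *$\beta$-barrier* for $Q$ if it is convex and $\mathcal C^3$ on $\operatorname{int}Q$, tends to $+\infty$ at every boundary point, and satisfies (1) with $\alpha=1$ on all of $\operatorname{int}Q$. We use the following facts from [10, Chapters 2 and 5].

**(F1)** The functions $-\log\det V$, $-\log(u^2-\|y\|^2)$ and, for fixed $\tau>0$, $-\log(\tau^2-\|y\|^2)$ are barriers with parameters $m$, $2$ and $1$ for the semidefinite cone, the Lorentz cone $\{u\ge\|y\|\}$ and the ball $\{\|y\|\le\tau\}$. Affine substitutions preserve the parameter and sums add the parameters, provided the resulting domain is nonempty.

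**(F2)** If $f$ is a barrier for $Q$ and $\|h\|_{f,z}\le1$, then $z\pm h\in Q$. If $Q$ is a cone and $k\in Q$, then $\|k\|_{f,z}\le-Df(z)[k]$.

**(F3)** Let $K$ be a closed, pointed convex cone with nonempty interior. Let $f$ be smooth and convex on $\operatorname{int}K$, tend to $+\infty$ at the boundary, satisfy the first inequality in (1) with $\alpha=1$, and obey $f(tz)=f(z)-\beta\log t$ for $t>0$. Then $f_*(y)=\sup_z\{-\langle y,z\rangle-f(z)\}$ is a $\beta$-barrier for $K^*$.

The next lemma is a form of the composition rule of [10, Section 5.1]. We include the proof because the exact constants matter.

**Lemma 1** *Let $f$ be a $\beta$-barrier for a closed convex cone $K$, and let $f_0$ be a $\beta_0$-barrier for $Q$. We allow $Q$ to be the whole space, with $f_0=0$ and $\beta_0=0$. Let $\xi$ be a $\mathcal C^3$ map on a neighborhood of $Q$ that sends some point of $\operatorname{int}Q$ into $\operatorname{int}K$. Suppose that for all $z\in\operatorname{int}Q$ and all $h$, the derivatives of $\xi(z+th)$ at $t=0$ satisfy*

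$$-\xi''\in K,\qquad-3p\,\xi''\pm\xi'''\in K,\qquad\text{where }p=\|h\|_{f_0,z}.\tag{2}$$

*Then $f\circ\xi+f_0$ is a $(\beta+\beta_0)$-barrier for $\{z\in Q\mid\xi(z)\in K\}$.*

**Proof:** By (2), $\xi$ is concave with respect to $K$. The set is therefore closed and convex, with interior $\{z\in\operatorname{int}Q\mid\xi(z)\in\operatorname{int}K\}$. Near a boundary point both summands are bounded below, and at least one tends to $+\infty$.

Put $a=\|\xi'\|_{f,\xi}$ and $r=Df(\xi)[\xi'']$. From (F2) and (2) we get $\|\xi''\|_{f,\xi}\le r$ and $|Df(\xi)[\xi''']|\le3pr$. The line function of $f\circ\xi+f_0$ has $l''=a^2+r+p^2$ and

$$l'''=D^3f[\xi',\xi',\xi']+3D^2f[\xi',\xi'']+Df[\xi''']+D^3f_0[h,h,h].$$

With $w=a+p$ it follows that

$$|l'''|\le2a^3+3ar+3pr+2p^3=w(3l''-w^2)\le2(l'')^{3/2},$$

where the last step maximizes over $w\ge0$. Finally, $|l'|\le\sqrt\beta\,a+\sqrt{\beta_0}\,p\le\sqrt{(\beta+\beta_0)\,l''}$. ∎

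**Lemma 2** *Let $B\succ0$, $S\in\mathbb S^m$ and $Z=S-SB^{-1}S$.*

*(a) $Z\succeq0$ if and only if $0\preceq S\preceq B$.*

*(b) If $0\preceq S\prec B$, $V\succeq0$ and $V\bullet Z=0$, then $VS=0$.*

*(c) If $0\prec S\preceq B$, then for all $A\in\mathbb S^m$,*
$$\operatorname{trace}(S^{-1}AS^{-1}A)\ge2\,S^{-1}\bullet AB^{-1}A-\operatorname{trace}(B^{-1}AB^{-1}A).$$

**Proof:** With $T=B^{-1/2}SB^{-1/2}$ we have $Z=B^{1/2}(T-T^2)B^{1/2}$, which gives (a). In (b), $\|T\|<1$ and $Z\succeq(1-\|T\|)S$, so $V\bullet S=0$ and hence $VS=0$. In (c), the difference of the two sides is $\operatorname{trace}(EAEA)\ge0$, where $E=S^{-1}-B^{-1}\succeq0$. ∎

## 3 Nonlinear semidefinite programs

Let $b\in\mathbb R^n$ and let $G:\mathbb R^n\to\mathbb S^m$ be of class $\mathcal C^3$. We study

$$\text{minimize}\quad b^Tx\quad\text{subject to}\quad G(x)\preceq0,\tag{3}$$

with Lagrangian $\mathcal L(x,Y)=b^Tx+G(x)\bullet Y$. For an iterate $(x,Y)$ put

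$$C=-G(x),\qquad\mathcal A=-DG(x),\qquad H=\nabla_x^2\mathcal L(x,Y).$$

The SSP subproblem at $(x,Y)$ is

$$\text{minimize}\quad q(s):=b^Ts+\tfrac12s^THs\quad\text{subject to}\quad S(s):=C+\mathcal A(s)\succeq0.\tag{4}$$

A point $s$ is *stationary* for (4), with *multiplier* $V$, if

$$b+Hs=\mathcal A^*(V),\qquad VS(s)=0,\qquad V\succeq0,\qquad S(s)\succeq0.\tag{5}$$

### 3.1 Assumptions

Fix a pair $(\bar x,\bar Y)$, and let $\bar S$, $\bar{\mathcal A}$, $\bar H$ be the corresponding values of $C$, $\mathcal A$, $H$. Let $P$ be the orthogonal projector onto $\ker\bar S$, and let

$$\mathcal M=\{V\succeq0\mid\bar{\mathcal A}^*(V)=b,\ \bar S\bullet V=0\}.$$

We call $(\bar x,\bar Y)$ a *stationary pair* of (3) if $\bar S\succeq0$ and $\bar Y\in\mathcal M$.

**B1** The pair $(\bar x,\bar Y)$ is stationary, and there is a vector $\hat s$ with $\bar S+\bar{\mathcal A}(\hat s)\succ0$.

**B2** Every $V\in\mathcal M$ satisfies

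$$h^T\bar Hh+2\,V\bullet\bar{\mathcal A}(h)\bar S^\dagger\bar{\mathcal A}(h)>0\qquad\text{for all }h\ne0\text{ with }P\bar{\mathcal A}(h)V=0.\tag{6}$$

Condition (6) is the strong second order sufficient condition [15, 16] for the subproblem at $(\bar x,\bar Y)$, at the point $s=0$ with multiplier $V$. The matrix $\bar H$ does not vary with $V$.

**Remark 1** Assumptions A1–A3 of [6] imply B1 and B2. Indeed, under them $\mathcal M=\{\bar Y\}$ and the range of $\bar Y$ is $\ker\bar S$. The subspace in (6) is then the critical cone $\{h\mid P\bar{\mathcal A}(h)P=0\}$, and (6) is A3. The converse fails. Minimize $v$ subject to $v\ge u-\frac12t^2+w^2$, $w\ge0$, and two copies of $\left[\begin{smallmatrix}u&t\\t&1\end{smallmatrix}\right]\succeq0$. At the origin B1 and B2 hold, the multipliers form a segment, and none of them is strictly complementary.

For $V\in\mathcal M$ we have $V\bullet(\bar S+\bar{\mathcal A}(\hat s))=b^T\hat s$, so B1 makes $\mathcal M$ compact. Also, B2 forces $\bar Y\ne0$, since otherwise $\bar H=0$ and (6) fails for $V=0$. Hence $b^T\hat s>0$.

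**Lemma 3** *Let $(\bar x,\bar Y)$ be stationary, and let (6) hold on a compact set $\mathcal M_0\subseteq\mathcal M$. Then there are $\kappa,\eta_0>0$ such that*

$$h^T\bar Hh+2\,V\bullet\bar{\mathcal A}(h)(\bar S+\eta I)^{-1}\bar{\mathcal A}(h)\ge2\kappa\|h\|^2\tag{7}$$

*for all $h\in\mathbb R^n$, $V\in\mathcal M_0$ and $0<\eta\le\eta_0$.*

**Proof:** The left side does not decrease when $\eta$ decreases. By compactness it suffices to find one $\eta$ for which it is positive for all unit vectors $h$ and all $V\in\mathcal M_0$. If there is none, there are $\eta_k\downarrow0$, $V_k\to V$ in $\mathcal M_0$ and unit vectors $h_k\to h$ with

$$h_k^T\bar Hh_k+2\,V_k\bullet\bar{\mathcal A}(h_k)T_k\bar{\mathcal A}(h_k)+\frac2{\eta_k}\|P\bar{\mathcal A}(h_k)V_k^{1/2}\|_F^2\le0.$$

Here $T_k=(\bar S+\eta_kI)^{-1}-P/\eta_k\to\bar S^\dagger$. The first two terms are bounded, so $P\bar{\mathcal A}(h)V=0$. Dropping the third term and passing to the limit contradicts (6). ∎

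## 4 Convexification result

For a parameter $\eta>0$ with $C+\eta I\succ0$ define

$$B=C+\eta I,\qquad Z(s)=S(s)-S(s)B^{-1}S(s),\qquad L(s,V)=q(s)-V\bullet Z(s).\tag{8}$$

By Lemma 2 (a), the inequality $Z(s)\succeq0$ describes

$$\mathcal F=\{s\mid S(s)\succeq0,\ \mathcal A(s)\preceq\eta I\}.$$

This is the feasible set of (4) intersected with a trust region. The function $L$ is affine in $V$ and quadratic in $s$. Its Hessian $M(V)$ with respect to $s$ is given by

$$h^TM(V)h=h^THh+2\,V\bullet\mathcal A(h)B^{-1}\mathcal A(h).\tag{9}$$

Next let $R(\lambda,V)=(\mathcal A^*(V)-\lambda b;\ C\bullet V)\in\mathbb R^{n+1}$ and $R(V)=R(1,V)$. A second parameter $\tau>0$ determines the set of approximate multipliers

$$\mathcal V=\{V\succeq0\mid\|R(V)\|\le\tau\}.\tag{10}$$

Put $N=S(\hat s)$ and $\omega=\|(\hat s;1)\|$. For all $\lambda\in\mathbb R$ and $V\in\mathbb S^m$,

$$N\bullet V=\lambda\,b^T\hat s+(\hat s;1)^TR(\lambda,V).\tag{11}$$

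Finally, define

$$\varphi(s)=\max_{V\in\mathcal V}L(s,V),\qquad d(V)=\min_{s\in\mathbb R^n}L(s,V).\tag{12}$$

If $M(V)\succ0$, the minimum is attained at $s(V)=-M(V)^{-1}\nabla_sL(0,V)$, so $d$ is an explicit rational function there.

**Theorem 1** *Assume B1 and B2. There is $\kappa>0$ with the following property. For every sufficiently small $\eta>0$, and then every sufficiently small $\tau>0$, there are $\rho>0$ and a bounded neighborhood $\mathcal U$ of $(\bar x,\bar Y)$ such that for all $(x,Y)\in\mathcal U$:*

*(a) $B\succeq\frac\eta2I$, $N\succ0$ and $4\omega\tau\le b^T\hat s$. The set $\mathcal V$ is compact, is bounded uniformly on $\mathcal U$, and contains some $V^0\succ0$ with $\|R(V^0)\|<\tau$. Moreover, $M(V)\succeq\kappa I$ for all $V\in\mathcal V$.*

*(b) Problem (4) has exactly one stationary point $s^*$ with $\|s^*\|\le\rho$, and $s^*\to0$ as $(x,Y)\to(\bar x,\bar Y)$. Each of its multipliers $V^*$ lies in $\mathcal V$ and satisfies*

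$$L(s^*,V)\le q(s^*)\le L(s,V^*)-\tfrac\kappa2\|s-s^*\|^2\qquad\text{for all }s\in\mathbb R^n,\ V\succeq0.\tag{13}$$

*(c) The function $\varphi$ is strongly convex on $\mathbb R^n$, and $\varphi\le q$ on $\mathcal F$. The point $s^*$ is the unique minimizer both of $\varphi$ on $\mathbb R^n$ and of $q$ on $\mathcal F$. We have $\varphi(s^*)=q(s^*)=\max_{\mathcal V}d$ and*

$$\tfrac\kappa2\|s(V)-s^*\|^2\le q(s^*)-d(V)\qquad\text{for all }V\in\mathcal V.\tag{14}$$

**Proof:** Take $\kappa,\eta_0$ from Lemma 3 with $\mathcal M_0=\mathcal M$, and fix $\eta\le\eta_0$. We shrink $\mathcal U$ finitely many times.

(a) For $x$ near $\bar x$ we have $B\succeq\frac\eta2I$ and $N\succeq\gamma I$ with a fixed $\gamma>0$. By (11), $\gamma\operatorname{trace}V\le b^T\hat s+\omega\tau$ on $\mathcal V$, which gives the uniform bound.

Suppose that $(x_k,Y_k)\to(\bar x,\bar Y)$, $\tau_k\to0$, and $V_k$ belongs to the corresponding set (10). Then $(V_k)$ is bounded and its accumulation points lie in $\mathcal M$. By (7) and continuity, the corresponding matrices (9) are eventually $\succeq\kappa I$. Hence $M(V)\succeq\kappa I$ on $\mathcal V$ whenever $\tau$ and $\mathcal U$ are small enough. Fix such a $\tau$ with $4\omega\tau\le b^T\hat s$.

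At $x=\bar x$ we have $R(\bar Y)=0$. Thus, for a small fixed $\vartheta>0$ and small $\mathcal U$, the matrix $V^0=Y+\vartheta I$ satisfies

$$V^0\succeq\tfrac\vartheta2I,\qquad\|R(V^0)\|\le\tfrac\tau2.\tag{15}$$

(b) Choose $\rho>0$ such that, throughout $\mathcal U$,

$$\|s\|\le\rho\quad\Longrightarrow\quad\mathcal A(s)\prec\eta I\ \text{ and }\ \|(Hs;\,-s^T(b+Hs))\|\le\tfrac\tau2.\tag{16}$$

Let $(s^*,V^*)$ satisfy (5) with $\|s^*\|\le\rho$. Then $R(V^*)=(Hs^*;\,-s^{*T}(b+Hs^*))$, so $V^*\in\mathcal V$. Also $0\preceq S(s^*)\prec B$, so $Z(s^*)\succeq0$, which gives the left inequality in (13). Now write

$$L(s,V^*)=\big[q(s)-V^*\bullet S(s)\big]+\|B^{-1/2}S(s)(V^*)^{1/2}\|_F^2.\tag{17}$$

By (5), the bracket has value $q(s^*)$ and gradient zero at $s^*$. The last term vanishes at $s^*$ together with its gradient. Since $M(V^*)\succeq\kappa I$, the right inequality in (13) follows. In particular,

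$$q(s)\ge L(s,V^*)\ge q(s^*)+\tfrac\kappa2\|s-s^*\|^2\qquad\text{for all }s\in\mathcal F.\tag{18}$$

So there is at most one such $s^*$.

It remains to prove existence. With $t=\|C-\bar S\|/\gamma\le1$ we have $S(t\hat s)=(1-t)C+tN\succeq0$, and $t\hat s\to0$ as $x\to\bar x$. Hence $q$ has a minimizer on $\{s\mid S(s)\succeq0,\ \|s\|\le\rho\}$. As $(x,Y)\to(\bar x,\bar Y)$, every accumulation point of such minimizers is feasible for the subproblem at $(\bar x,\bar Y)$, has norm at most $\rho$, and has objective value at most $0$. Inequality (18), applied to that subproblem and the pair $(0,\bar Y)$, shows that the accumulation point is $0$. For small $\mathcal U$ the minimizers thus lie in the open ball and are local minimizers of (4). As $S(\hat s)\succ0$, they are stationary.

(c) By (a), $\varphi$ is a maximum of $\kappa$-strongly convex functions. On $\mathcal F$ we have $Z\succeq0$ and hence $\varphi\le q$. The assertions on minimizers and optimal values follow from (13) and (18). Finally, $d(V)+\frac\kappa2\|s^*-s(V)\|^2\le L(s^*,V)\le q(s^*)$, which is (14). ∎

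The thresholds for $\eta$ and $\tau$ depend on the problem. If one only wants a convex description of the SSP step, they need not be known. For $Y\succeq0$ consider the residual

$$\sigma=\|b-\mathcal A^*(Y)\|+\|CY\|_F+\max\{0,-\lambda_{\min}(C)\},$$

which vanishes exactly at stationary pairs of (3). Let $B_\sigma,Z_\sigma,L_\sigma,M_\sigma$ be given by (8) and (9) with $\eta=\sigma^{1/3}$. Write $L_\sigma(s,V)=c(V)+g(V)^Ts+\frac12s^TM_\sigma(V)s$, where $c$, $g$ and $M_\sigma$ are affine in $V$.

**Corollary 1** *Assume B1 and B2. Let $(x,Y)$ be sufficiently close to $(\bar x,\bar Y)$, with $Y\succeq0$ and $\sigma>0$. Then the optimal matrices $V$ of the linear semidefinite program*

$$\text{maximize}\quad t\quad\text{subject to}\quad V\succeq0,\qquad\begin{bmatrix}2(c(V)-t)&g(V)^T\\g(V)&M_\sigma(V)\end{bmatrix}\succeq0\tag{19}$$

*are exactly the multipliers of $s^*$. Each of them satisfies $M_\sigma(V)\succ0$ and $s^*=-M_\sigma(V)^{-1}g(V)$.*

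**Proof:** Fix $\eta$ and $\tau$ as in Theorem 1. Close to $(\bar x,\bar Y)$ we have $Y\in\mathcal V$. By (8), both $L(0,Y)$ and $\nabla_sL(0,Y)$ are $O(\sigma)$. Moreover $Z(0)=\eta C(C+\eta I)^{-1}\succeq-2\sigma I$. Hence (13) gives

$$\tfrac\kappa2\|s^*\|^2-O(\sigma)\le L(s^*,Y)\le q(s^*)\le L(0,V^*)\le2\sigma\operatorname{trace}V^*.$$

Thus $\|s^*\|=O(\sigma^{1/2})$. For small $\sigma$ this implies $0\preceq S(s^*)\prec B_\sigma\preceq B$, and so $M_\sigma(V^*)\succeq M(V^*)\succeq\kappa I$. The proof of (13) therefore applies to $L_\sigma$.

The matrix inequality in (19) says that $L_\sigma(s,V)\ge t$ for all $s$. By (13), the optimal value is $q(s^*)$ and every multiplier is optimal. Conversely, if $V$ is optimal, then $V\bullet Z_\sigma(s^*)=0$ and $s^*$ minimizes $L_\sigma(\cdot,V)$. Lemma 2 (b) gives $VS(s^*)=0$, and the decomposition (17) then gives (5). ∎

The update $(x+s^*,V^*)$ obtained from (19) is exactly the local SSP update. Local convergence results for that method, such as quadratic convergence under the assumptions of [6], therefore hold for a method that solves only linear semidefinite programs. This does not conflict with [3], because (19) is not obtained by merely replacing $H$ in (4).

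## 5 Nonconvex quadratic SDP subproblems

In Sections 5.1–5.3 we assume B1 and B2, take $\kappa,\eta,\tau,\rho,\mathcal U$ from Theorem 1, and let $(x,Y)\in\mathcal U$. As in [6], we move the objective into the constraints:

$$\text{minimize}\quad s_0\quad\text{subject to}\quad q(s)\le s_0,\quad S(s)\succeq0.\tag{20}$$

The logarithmic barrier of (20) is

$$\tilde\Psi(s_0,s)=-\log(s_0-q(s))-\log\det S(s).$$

It is an $(m+1)$-barrier if $H\succeq0$. Our aim is to reach the same parameter for indefinite $H$.

### 5.1 Barrier calculus

Consider the cone

$$\mathcal K=\{(\lambda,V)\mid V\succeq0,\ \|R(\lambda,V)\|\le\tau\lambda\}.$$

By (11), its only element with $\lambda=0$ is the origin. Hence $\mathcal K$ is generated by the compact set $\{1\}\times\mathcal V$. It is closed and pointed, and $(1,V^0)$ is an interior point. Define

$$\begin{aligned}F(\lambda,V)&=-\log\det V-\log\big(\tau^2\lambda^2-\|R(\lambda,V)\|^2\big)+\log(N\bullet V),\\F_0(V)&=-\log\det V-\log\big(\tau^2-\|R(V)\|^2\big).\end{aligned}$$

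Fact (F1) alone gives the parameters $m+2$ for $\mathcal K$ and $m+1$ for $\mathcal V$. The next lemma lowers both by one. The concave last term of $F$ is a correction of the kind used for the cone of the spectral norm in [10, Section 5.4].

**Lemma 4** *(a) $F$ satisfies the hypotheses of (F3) on $\mathcal K$ with $\beta=m+1$.*

*(b) $F_0$ is an $m$-barrier for $\mathcal V$.*

**Proof:** By (11) and Theorem 1 (a), for arbitrary $V\in\mathbb S^m$,

$$\|R(\lambda,V)\|\le\tau\lambda\quad\Longrightarrow\quad N\bullet V\ge3\omega\tau\lambda.\tag{21}$$

(a) Clearly $F(t\lambda,tV)=F(\lambda,V)-(m+1)\log t$. By (21), $F$ tends to $+\infty$ at every nonzero boundary point, and $F(1,\cdot)$ is bounded below. By homogeneity, $F$ tends to $+\infty$ at the origin as well.

Restrict $F$ to a line through an interior point, with parameter $t$. Up to positive constants, the arguments of the three logarithms factor as

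$$\prod_{i=1}^m(1+ta_i),\qquad(1+te_1)(1+te_2),\qquad1+tc,$$

with real $a_i,e_j,c$. On this line, $V\succ0$ holds exactly when all $1+ta_i$ are positive, and $\|R(\lambda,V)\|<\tau\lambda$ holds exactly when both $1+te_j$ are positive. At $t=0$,

$$l''=\sum_ia_i^2+e_1^2+e_2^2-c^2,\qquad-\tfrac12l'''=\sum_ia_i^3+e_1^3+e_2^3-c^3.$$

If $c=0$, then $l''\ge0$ and $|l'''|\le2(l'')^{3/2}$ are immediate. Otherwise we may assume $c>0$, after reversing the direction. At $t=-1/c$ the functional $N\bullet V$ vanishes. Since $N\succ0$, the condition $V\succ0$ fails there. By (21), the condition $\|R(\lambda,V)\|<\tau\lambda$ fails there too. After renumbering, we thus have $a_1\ge c$ and $e_1\ge c$.

Put $v=(a_1^2+e_1^2-c^2)^{1/2}$. The numbers $a_1^2$ and $e_1^2$ lie in $[c^2,v^2]$ and have sum $c^2+v^2$. Convexity of $u\mapsto u^{3/2}$ gives

$$0\le a_1^3+e_1^3-c^3\le v^3.$$

So $l''$ is the sum of the squares of $v,a_2,\dots,a_m,e_2$, and $\frac12|l'''|$ is at most the sum of their absolute cubes. Hence $l''\ge0$ and $|l'''|\le2(l'')^{3/2}$.

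(b) By (F1), only the second inequality in (1) needs proof. Fix $V\in\operatorname{int}\mathcal V$ and a direction $E$. Put

$$y=R(V),\quad e=R(0,E),\quad w=\tau^2-\|y\|^2,\quad\tilde E=V^{-1/2}EV^{-1/2},\quad T=\frac{V^{1/2}NV^{1/2}}{N\bullet V}.$$

Then

$$l'=-I\bullet\tilde E+\frac{2y^Te}w,\qquad l''=\|\tilde E\|_F^2+p^2,\qquad\text{where }p^2=\frac{2\|e\|^2}w+\frac{4(y^Te)^2}{w^2}.$$

The matrix $T$ is positive semidefinite with trace one, so $\|I-T\|_F^2\le m-1$. By (11) and (21),

$$|T\bullet\tilde E|=\frac{|N\bullet E|}{N\bullet V}\le\frac{\|e\|}{3\tau}.$$

Since $w\le\tau^2$ and $\|y\|\le\tau$,

$$\Big(\frac{\|e\|}{3\tau}+\frac{2|y^Te|}w\Big)^2\le\Big(\frac19+\frac43\Big)\frac{\|e\|^2}w+\frac{4(y^Te)^2}{w^2}\le p^2.$$

Splitting $I=(I-T)+T$ gives $|l'|\le\sqrt{m-1}\,\|\tilde E\|_F+p\le\sqrt{m\,l''}$. ∎

### 5.2 Self-concordance on the whole domain

Let $F_*$ be the conjugate of $F$ as in (F3). We can now state the main result.

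**Theorem 2** *Assume B1 and B2, and let $\eta$, $\tau$ and $\mathcal U$ be as in Theorem 1. For every $(x,Y)\in\mathcal U$ the following holds.*

*(a) The convex set $Q_P=\{(s_0,s)\mid\varphi(s)\le s_0\}$ contains all feasible points of (20) with $\mathcal A(s)\preceq\eta I$. The unique minimizer of $s_0$ on $Q_P$ is the local solution $(q(s^*),s^*)$ of (20). The function*

$$\Psi(s_0,s)=F_*\big(s_0-q(s),\,Z(s)\big)$$

*is an $(m+1)$-barrier for $Q_P$.*

*(b) The maximum of $t$ on the convex set $Q_D=\{(t,V)\mid V\in\mathcal V,\ t\le d(V)\}$ is $q(s^*)$. The function*

$$\Theta(t,V)=-\log(d(V)-t)-\log\det V-\log\big(\tau^2-\|R(V)\|^2\big)$$

*is an $(m+1)$-barrier for $Q_D$.*

*Thus $\Psi$ and $\Theta$ satisfy (1) with $\alpha=1$ and $\beta=m+1$ at every point of their domains.*

**Proof:** The inclusion and the statements on optimal solutions follow from Theorem 1 (c).

(a) By Lemma 4 (a) and (F3), $F_*$ is an $(m+1)$-barrier for

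$$\mathcal K^*=\{(u,W)\mid u+V\bullet W\ge0\ \ \forall V\in\mathcal V\}.$$

The map $\xi(s_0,s)=(s_0-q(s),Z(s))$ satisfies $\langle\xi(s_0,s),(1,V)\rangle=s_0-L(s,V)$. Hence $\xi^{-1}(\mathcal K^*)=Q_P$, and $\xi(s_0,s)\in\operatorname{int}\mathcal K^*$ if $s_0>\varphi(s)$. Along a direction $(h_0,h)$ we have $\xi'''=0$ and

$$\langle-\xi'',(1,V)\rangle=h^TM(V)h\ge0\qquad\text{for all }V\in\mathcal V.$$

Thus $-\xi''\in\mathcal K^*$, and Lemma 1 applies with $f=F_*$ and $f_0=0$.

(b) We apply Lemma 1 with $K=\mathbb R_+$, $f=-\log$, $Q=\mathbb R\times\mathcal V$, $f_0=F_0$ and $\xi=d(V)-t$. Fix $V\in\operatorname{int}\mathcal V$ and a direction whose $V$-component is $E$. Condition (2) is trivial if $E=0$, so let $E\ne0$. Primes denote derivatives along this direction.

Both $M=M(V)$ and $\nabla_sL(0,V)$ are affine in $V$. Differentiating $Ms(V)+\nabla_sL(0,V)=0$ once and twice gives

$$Ms'=\nabla_s(E\bullet Z)(s(V)),\qquad Ms''=-2M's'.$$

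Consequently,

$$d'=-E\bullet Z(s(V)),\qquad d''=-s'^TMs'\le0,\qquad d'''=-2s'^TMs''-s'^TM's'=3s'^TM's'.$$

Let $p=\|E\|_{F_0,V}>0$. By (F2), $V\pm E/p\in\mathcal V$, and so $M\pm M'/p\succeq0$. Therefore $|d'''|\le-3p\,d''$, which is (2). By Lemma 4 (b), the resulting parameter is $1+m$. ∎

Neither barrier uses the unknown solution. The function $\Theta$ is built from the data of (4) and the numbers $\eta,\tau$. The function $\Psi$ also uses the strictly feasible point $\hat s$, and its evaluation requires a concave maximization. We therefore base the complexity bound on $\Theta$.

**Corollary 2** *Under the assumptions of Theorem 2 there is $\Gamma\ge2$ such that, for all $(x,Y)\in\mathcal U$ and $\varepsilon\in(0,1)$, a path-following method started from $V^0=Y+\vartheta I$ finds $V\in\mathcal V$ with $\|s(V)-s^*\|\le\varepsilon$ in*

$$O\big(\sqrt m\,\log(\Gamma/\varepsilon)\big)$$

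*Newton steps. The constant in $O(\cdot)$ is absolute, and the count includes the search for the central path.*

**Proof:** We use the following result [10, Section 3.2]. Let a compact convex set of diameter at most $r_1$ have a $\beta$-barrier and contain the ball of radius $r_0$ around a given starting point. Then the two-stage path-following method optimizes a linear function, up to a fraction $\varepsilon'$ of its range on the set, in $O(\sqrt\beta\log(2\beta r_1/(r_0\varepsilon')))$ Newton steps.

Add the constraint $t\ge d(V^0)-2$ to $Q_D$. The resulting set is compact and has an $(m+2)$-barrier. Start at $(d(V^0)-1,V^0)$. By Theorem 1 (a), the set $\mathcal V$ and the gradient $\nabla d(V)=-Z(s(V))$ on $\mathcal V$ are bounded uniformly over $\mathcal U$. Together with (15), this yields $r_0$ and $r_1$ independent of $(x,Y)$. Now take $\varepsilon'=\min\{\frac12,\kappa\varepsilon^2/(2r_1)\}$ and use (14). ∎

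### 5.3 The logarithmic barrier

Theorem 1 also settles the behavior of $\tilde\Psi$ under our weaker assumptions. A *central point* with parameter $\mu>0$ is a stationary point of $s_0/\mu+\tilde\Psi$. By Remark 1, the next result contains [6, Theorem 2]. The last step of its proof follows the idea of [6, Lemma 3].

**Theorem 3** *Under the assumptions of Theorem 2 there are $\delta\in(0,1)$ and $\hat\mu>0$, independent of $(x,Y)\in\mathcal U$, such that $\tilde\Psi$ satisfies (1) with $\alpha=4\delta^{-3/2}$ and $\beta=(m+1)/\delta$ at every point with*

$$0<\mu:=s_0-q(s)\le\hat\mu,\qquad0\prec S(s)\preceq B,\qquad\mu S(s)^{-1}\in\mathcal V.\tag{22}$$

*Every central point with $\|s\|\le\rho$ and parameter at most $\hat\mu$ satisfies (22).*

**Proof:** Let $S=S(s)$ and $V=\mu S^{-1}$. For a direction $(h_0,h)$ put $A=\mathcal A(h)$ and

$$a=\frac{(b+Hs)^Th-h_0}\mu,\qquad r=\frac{h^THh}\mu,\qquad p=\operatorname{trace}(S^{-1}AS^{-1}A)^{1/2}.$$

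Lemma 2 (c) and (9) give

$$\mu\big(r+(1-\delta)p^2\big)\ge h^TM(V)h-2\delta\,V\bullet AB^{-1}A-\mu\operatorname{trace}(B^{-1}AB^{-1}A).$$

By Theorem 1 (a), the right side is at least $(\kappa-O(\delta+\mu))\|h\|^2$, uniformly on $\mathcal U$. It is nonnegative for small $\delta$ and $\hat\mu$. Then $l''=a^2+r+p^2\ge a^2+\delta p^2$ and $|r|\le l''/\delta$. It follows that

$$|l'''|\le2|a|^3+3|a||r|+2p^3\le7\delta^{-3/2}(l'')^{3/2},\qquad(l')^2\le(|a|+\sqrt m\,p)^2\le\frac{m+1}\delta\,l''.$$

At a central point with parameter $\mu$ we have $s_0-q(s)=\mu$ and $\mathcal A^*(V)=b+Hs$. Hence $R(V)=(Hs;\ m\mu-s^T(b+Hs))$. If $\hat\mu\le\tau/(2m)$, then (22) follows from (16). ∎

### 5.4 Two limitations

The set $Q_P$ may contain points that are infeasible for (20). We show that barriers which stay inside the feasible set, in the sense made precise below, cannot have data-independent constants.

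For $0<\epsilon<1$ consider (20) with

$$q(u,t)=u-(1-\epsilon)t^2,\qquad S(u,t)=\begin{bmatrix}u&t\\t&1\end{bmatrix},$$

and call its feasible set $\Omega\subset\mathbb R^3$. This is the subproblem at the solution of the problem of minimizing $u$ subject to $S(u+(1-\epsilon)t^2,t)\succeq0$, which satisfies the assumptions of [6]. With $t_\theta=\theta/(2\epsilon)$ we have

$$s_0-\theta t=(s_0-q)+(u-t^2)+\epsilon(t-t_\theta)^2-\epsilon t_\theta^2.\tag{23}$$

So $s_0-\theta t$ has a unique minimizer on $\Omega$, at which the first three terms on the right vanish.

**Proposition 1** *Let $f$ be $\mathcal C^3$ on an open subset of $\Omega$, and let $\theta_0,\mu_0,r>0$. Let $z(\theta,\mu)$, for $0\le\theta\le\theta_0$ and $0<\mu\le\mu_0$, be a $\mathcal C^1$ family of stationary points of $(s_0-\theta t)/\mu+f$. Assume that for each $\theta$ it converges to the minimizer of $s_0-\theta t$ on $\Omega$ as $\mu\to0$. Suppose that at each of these points $\nabla^2f\succ0$, the second inequality in (1) holds, and the Dikin ellipsoid $\{z+h\mid\|h\|_{f,z}\le r\}$ lies in $\Omega$. Then $\beta\ge r^2/(2\epsilon)$.*

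A barrier with constant $\alpha$ on a convex set admits the radius $r=1/\alpha$. For this radius the bound reads $\alpha^2\beta\ge1/(2\epsilon)$.

**Proof:** Write $z=(s_0,u,t)$, $c=(1,0,-\theta)^T$, $e_3=(0,0,1)^T$ and $W=\nabla^2f(z)^{-1}$. Differentiating $\nabla f(z)=-c/\mu$ gives

$$\partial_\mu(c^Tz)=\nabla f^TW\nabla f\le\beta,\qquad\partial_\theta t=W_{33}/\mu.$$

By the first relation the optimality gap is at most $\beta\mu$, so (23) gives $u-t^2\le\beta\mu$. The vector $h=rWe_3/\sqrt{W_{33}}$ has $\|h\|_{f,z}=r$. Averaging the two inequalities $u\pm h_2\ge(t\pm h_3)^2$ gives $u-t^2\ge h_3^2=r^2W_{33}$. Hence $\partial_\theta t\le\beta/r^2$. Integrating over $[0,\theta_0]$ and letting $\mu\to0$ yields $1/(2\epsilon)\le\beta/r^2$. ∎

Without strict complementarity, the usual second order sufficient condition requires positivity only on the critical cone. This is not enough for Theorem 1.

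Let $A$ be the adjacency matrix of a graph with $k$ vertices and stability number $a$. Let $J=I+2A$, and let $e$ be the all-ones vector. Consider the following instance of (3), with diagonal $G$:

$$\text{minimize}\quad v\quad\text{subject to}\quad z\in\mathbb R^k_+,\qquad\tfrac12z^TJz+\tfrac12w^2+w^2e^Tz\le v.\tag{24}$$

**Proposition 2** *At the origin, (24) has linearly independent constraint gradients, a unique multiplier $\bar Y$, and $h^T\bar Hh>0$ for all nonzero critical directions $h$. For $0<\theta\le1/(4k)$, the global minimizers of the subproblem at $(z,w,v)=(0,\theta,0)$, $Y=\bar Y$, correspond bijectively to the maximum stable sets of the graph. They all tend to $0$ as $\theta\to0$.*

**Proof:** The gradients are clearly independent, and $\bar Y=\operatorname{Diag}(0,\dots,0,1)$. The critical cone is $\{h_z\ge0,\ h_v=0\}$. On it, $h^T\bar Hh=h_z^TJh_z+h_w^2\ge\|h\|^2$.

After eliminating $v$, the subproblem, written in terms of the new point $(z,w)$, is to minimize

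$$\tfrac12z^TJz+\tfrac12w^2+(2\theta w-\theta^2)\zeta\qquad\text{over }z\ge0,\ w\in\mathbb R,\qquad\text{where }\zeta=e^Tz.$$

The optimal $w$ is $-2\theta\zeta$. The Motzkin-Straus theorem [9] gives $z^T(I+A)z\ge\zeta^2/a$ for $z\ge0$, and hence $z^TJz\ge\zeta^2/a$. Equality forces $z^TAz=0$. For $\zeta>0$, it therefore holds exactly when $z$ is constant on a maximum stable set and zero elsewhere. What remains is to minimize $(\frac1{2a}-2\theta^2)\zeta^2-\theta^2\zeta$, which gives $\zeta=a\theta^2/(1-4a\theta^2)$. ∎

Under the weaker condition, the set of minimizers in an arbitrarily small trust region can thus be nonconvex, and computing one of them is NP-hard. This statement concerns minimizers, not arbitrary stationary points.

## 6 The nonlinear program

The construction also applies to (3) itself. Its multipliers do not move with the iterate, so $\mathcal V$ can be replaced by a ball around $Y$. This gives an explicit primal barrier. Given $(x,Y)$, keep $B=\eta I-G(x)$ and put

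$$\hat Z(z)=-G(z)-G(z)B^{-1}G(z),\qquad X=\hat Z(z)-W,\qquad u=z_0-b^Tz+Y\bullet X,$$

where $(z_0,z,W)\in\mathbb R\times\mathbb R^n\times\mathbb S^m$ are the variables.

**Theorem 4** *Let $(\bar x,\bar Y)$ be a stationary pair of (3) such that (6) holds for $V=\bar Y$. There are $\eta,\tau,\rho>0$ such that, whenever $\|x-\bar x\|<\rho$ and $\|Y-\bar Y\|_F<\tau$, the set*

$$\hat Q=\{(z_0,z,W)\mid u\ge\tau\|X\|_F,\ W\succeq0,\ \|z-x\|\le\rho\}$$

*is convex and has the $(m+3)$-barrier*

$$-\log(u^2-\tau^2\|X\|_F^2)-\log\det W-\log(\rho^2-\|z-x\|^2).$$

*The unique minimizer of $z_0$ on $\hat Q$ is $(b^T\bar x,\bar x,\hat Z(\bar x))$.*

**Proof:** Let $\hat L(z,V)=b^Tz-V\bullet\hat Z(z)$. For $x=z=\bar x$ and $V=\bar Y$, its second derivative in $z$ is the form in (7), because $\bar YG(\bar x)=0$. Take $\eta$ and $\kappa$ from Lemma 3 with $\mathcal M_0=\{\bar Y\}$. By continuity there are $\rho,\tau,c>0$ such that

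$$\bar S\prec B,\qquad\nabla_z^2\hat L(z,V)\succeq\kappa I,\qquad|D_z^3\hat L(z,V)[h,h,h]|\le c\|h\|^3$$

whenever $\|x-\bar x\|\le\rho$, $\|z-\bar x\|\le2\rho$ and $V\in\mathbb S^m$ satisfies $\|V-\bar Y\|_F\le2\tau$. Decrease $\rho$ so that $c\rho\le3\kappa$.

Apply Lemma 1 to the Lorentz cone and $\xi=(u,\tau X)$, with $f_0$ the sum of the last two terms of the barrier. For large $z_0$, $\xi$ lies in the interior of the cone. A direction with $z$-component $h$ has $p\ge\|h\|/\rho$. A vector lies in the Lorentz cone exactly when its inner product with every $(1,U)$, $\|U\|_F\le1$, is nonnegative. For such $U$,

$$\langle\xi,(1,U)\rangle=z_0-\hat L(z,V)-V\bullet W,\qquad\text{where }V=Y+\tau U.$$

Hence (2) follows from $\nabla_z^2\hat L\succeq\kappa I$ and

$$|D_z^3\hat L[h,h,h]|\le3\kappa\|h\|^3/\rho\le3p\,D_z^2\hat L[h,h].$$

This proves convexity of $\hat Q$ and gives the parameter $2+(m+1)$.

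As in (17), $\hat L(\cdot,\bar Y)$ has value $b^T\bar x$ and gradient zero at $\bar x$. On $\hat Q$ we therefore have

$$z_0\ge b^Tz-Y\bullet X+\tau\|X\|_F\ge b^T\bar x+\tfrac\kappa2\|z-\bar x\|^2+\bar Y\bullet W+(\tau-\|Y-\bar Y\|_F)\|X\|_F.$$

So $z_0\ge b^T\bar x$, and equality forces $z=\bar x$ and $X=0$. This point lies in $\hat Q$, since $\hat Z(\bar x)\succeq0$ by Lemma 2 (a). ∎

## 7 Discussion

The closing section of [6] contrasts the data-dependent constants obtained there with the constants of the convex theory, which depend only on dimensions. Proposition 1 shows that this dependence is unavoidable when the Dikin ellipsoids must stay in the nonconvex feasible set. Theorem 2 shows that it disappears after a relaxation that preserves the local solution. Under B1 and B2, the relaxed subproblem has exactly the constants of a convex one.

The results remain local with respect to the outer iteration. The margin in the second order condition governs the admissible values of $\eta$ and $\tau$, the size of $\mathcal U$, and the number $\Gamma$ under the logarithm in Corollary 2. Corollary 1 avoids the choice of $\eta$ and $\tau$, at the price of a semidefinite program of total order $m+n+1$. We do not address how to reach $\mathcal U$ from a distant iterate.
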